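# A MAXIMUM PRINCIPLE THAT CHARACTERIZES LINEAR SUBOPTIMALITY FOR CONTROLLED SWEEPING PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finite-dimensional programs with equilibrium constraints, linear suboptimality is characterized, under surjectivity assumptions, by a second-order subdifferential inclusion. We obtain a characterization for a dynamic equilibrium constraint, the controlled sweeping process. The moving set is given by $C^2$ inequalities with linearly independent active gradients, the dynamics are smooth in the state, the control set is compact, and the endpoint cost is lower semicontinuous. We prove a Pontryagin maximum principle that is both necessary and sufficient for linear suboptimality, with controls and forces measured in $L^1$. Its new elements are a sign rule for the adjoint measure and a jump rule: each jump of the adjoint arc is a limit of finite cascades of second-order subdifferential steps. Examples show that one step may not suffice even at a global minimizer, and that no bound on the number of steps preserves the characterization.

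**Key words.** variational analysis – equilibrium constraints – sweeping process – maximum principle – linear suboptimality – necessary and sufficient conditions

**Mathematics Subject Classification (2020):** 49K21, 49J52, 49J53, 90C33

## 1 Introduction

Comparing a necessary optimality condition with its predecessors cannot show that no further improvement is possible. For that one needs a converse theorem, which identifies the primal property that the condition expresses.

Kruger [14] introduced a property suited to this purpose under the name of weak stationarity. Mordukhovich [15, 16] developed it as *linear suboptimality*. He proved in [16] that, for mathematical programs with equilibrium constraints (MPECs) satisfying surjectivity or regularity assumptions, it is equivalent to the multiplier rule now called M-stationarity. The introduction of [16] lists the Pontryagin maximum principle among the dual conditions that motivate this question. The sufficiency results of that paper, however, require finite-dimensional variables.

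We answer the question for the following dynamic MPEC, governed by Moreau's sweeping process [17]:

$$\text{minimize }\phi(y(T))\quad\text{subject to}\quad \dot y\in f(t,y,u)-N(y;C(t)),\quad u(t)\in U,\quad y(0)=y_0\in C(0),\tag{1.1}$$

where $C(t):=\{y\in\mathbb R^n\mid g_i(t,y)\le0,\ i=1,\dots,m\}$.

Necessary conditions for such problems have been derived mainly in two ways. Penalization was used in [2, 4] for smooth sets, and in [9, 18] for sets with corners under diagonal dominance assumptions on the active gradients. Discrete approximations were used in [5–8], which also treat features not considered here, such as controlled sets and free time. The discrete problems satisfy M-stationarity, but its sign information is largely lost in the limit. Sharper sign conditions are known in special settings, notably strong stationarity for the scalar stop operator [3] and M-stationarity for a class of static problems in Lebesgue spaces [13]. To our knowledge, no maximum principle for (1.1) has been shown to characterize linear suboptimality.

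Our main result, Theorem 4.3, gives such a principle under assumptions (H1)–(H3) below. It requires no convexity of $U$, $f(t,y,U)$, or $C(t)$, and no condition on the active gradients beyond linear independence. The nonatomic part of the adjoint measure obeys the sign rule of M-stationarity. The atoms in general do not: a jump of the adjoint arc may consist of arbitrarily many M-stationary steps taken at the same instant. Necessity gives new optimality conditions for local minimizers. Sufficiency shows, for Lipschitzian costs, that no stronger condition is stable under small perturbations of the problem (Corollary 6.2).

Section 2 collects the tools we need. Section 3 introduces cascades and proves an estimate of variation used in both directions of the theorem. Section 4 states the theorem and proves necessity, and Section 5 proves sufficiency. Section 6 contains consequences and examples.

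Throughout, $\nabla$ is the derivative in the state variable, $^*$ denotes transposition, and $\mathbb B$ is the closed unit ball. We write $\mathcal C$ for the space of continuous arcs on $[0,T]$ and $\mathcal U\subset L^1$ for the set of measurable controls with values in $U$. The constant $K$ may change from line to line.

## 2 Tools of Variational Analysis

The following assumptions are in force throughout.

**(H1)** The mapping $g$ is of class $C^2$, and $C(\cdot)$ is Lipschitzian in the Hausdorff distance. For $y\in C(t)$, the gradients $\nabla g_i(t,y)$ with $i\in I(t,y):=\{i\mid g_i(t,y)=0\}$ are linearly independent.

**(H2)** The set $U\subset\mathbb R^d$ is compact. The mappings $f$ and $\nabla f$ are continuous and bounded on $[0,T]\times\mathbb R^n\times U$, and $f$ is uniformly Lipschitzian in $u$.

**(H3)** The function $\phi\colon\mathbb R^n\to(-\infty,\infty]$ is lower semicontinuous. In particular, it may encode endpoint constraints.

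We use the Fréchet normal cone $\widehat N$, the limiting normal cone $N$, the limiting subdifferential $\partial$, and their finite-dimensional calculus [15, 19]. The second-order subdifferential $\partial^2$ is the coderivative of $\partial$.

Unfolding [16, Definition 3.1], two subsets $\Omega_1,\Omega_2$ of a normed space are *linearly subextremal* around $\bar\omega\in\Omega_1\cap\Omega_2$ if, for every $\varepsilon>0$, there are $\omega_i\in\Omega_i$ within distance $\varepsilon$ of $\bar\omega$, a radius $r\in(0,\varepsilon)$, and a vector $a$ such that

$$\|a\|\le\varepsilon r,\qquad a\notin\big[(\Omega_1-\omega_1)\cap r\mathbb B\big]-\big[(\Omega_2-\omega_2)\cap r\mathbb B\big].\tag{2.1}$$

By (H1), each $\nu\in N(z;C(t))$ has a unique representation $\nu=\nabla g(t,z)^*\beta$ with $\beta\ge0$ and $\beta_ig_i(t,z)=0$. For $z,z'\in C(t)$ in a fixed ball,

$$|\beta|\le K|\nu|,\qquad\langle\nu,z'-z\rangle\le K|\nu|\,|z'-z|^2.\tag{2.2}$$

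Hence, on bounded sets and within a uniform distance of $C(t)$, the projection $P_t$ onto $C(t)$ is single-valued and Lipschitzian. Its graph there consists of the pairs $(z+\nu,z)$. Put

$$\mathcal M:=\{(\sigma,\gamma)\in\mathbb R^2\mid \sigma\gamma=0\ \text{ or }\ \sigma,\gamma>0\}.$$

**Lemma 2.1 (subgradients of the projection).** *Let $w$ lie in the region just described, let $z=P_t(w)$, and let $w-z=\nabla g(t,z)^*\beta$. Then $-q\in\partial\langle-p,P_t\rangle(w)$ if and only if there is $\gamma\in\mathbb R^m$ such that, with $\sigma:=\nabla g(t,z)q$,*

$$p=q+\nabla^2\langle\beta,g\rangle(t,z)q+\nabla g(t,z)^*\gamma,\qquad \gamma_ig_i(t,z)=0,\quad\beta_i\sigma_i=0,\quad(\sigma_i,\gamma_i)\in\mathcal M.\tag{2.3}$$

**Proof.** A linear change of variables in the graph turns the inclusion into $p-q\in\partial^2\delta_{C(t)}(z,w-z)(q)$, where $\delta$ denotes the indicator function. Near $z$, the function $\delta_{C(t)}$ is the composition of the indicator of the nonpositive orthant with the active components of $g$, whose derivative is surjective. The exact second-order chain rule [15, Theorem 1.127], together with the formula for normals to the graph of $N(\cdot;\mathbb R_-)$, gives (2.3). $\triangle$

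A *field* is a mapping $F(t,y)$ that is measurable in $t$, uniformly Lipschitzian in $y$, and bounded by some $\rho\in L^1$. The inclusion $\dot y\in F(t,y)-N(y;C(t))$ with $y(0)=y_0$ reads

$$\dot y=F(t,y)-\nabla g(t,y)^*\eta,\qquad \eta\ge0,\quad g(t,y)\le0,\quad\eta_ig_i(t,y)=0.\tag{2.4}$$

Its catching-up scheme on the mesh $t_j=jh$, $h=T/J$, is

$$w_j=y_j+\int_{t_j}^{t_{j+1}}F(t,y_j)\,dt,\qquad y_{j+1}=P_{t_{j+1}}(w_j)=w_j-\nabla g(t_{j+1},y_{j+1})^*\beta_j.\tag{2.5}$$

The discrete trajectory is the polygon through the points $y_j$. The discrete multiplier equals $\beta_j/h$ on $(t_j,t_{j+1}]$. The next lemma is standard; cf. [11, 17].

**Lemma 2.2 (well-posedness and approximation).**

(i) *System (2.4) has a unique solution, and $|\dot y|+|\eta|\le K(1+\rho)$. If $y'$ is the solution for another field $F'$, then*
$$\|y'-y\|_\infty\le K\|F'(\cdot,y)-F(\cdot,y)\|_1.$$
*The constant depends on the fields only through their Lipschitz constants and the $L^1$ norms of their bounds.*

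(ii) *Let the fields $F_k$ have a common Lipschitz constant and uniformly integrable bounds. Suppose that $F_k(\cdot,y)\to F(\cdot,y)$ weakly in $L^1$ for every $y\in\mathcal C$. Then the trajectories for $F_k$ converge uniformly to the trajectory for $F$, and the multipliers converge weakly in $L^1$. The same holds for the discrete trajectories and multipliers when $h_k\to0$.*

**Proof.** Lipschitz continuity of $C(\cdot)$ confines the points $y_j$ to a ball and, with (2.2), gives

$$|y_{j+1}-y_j|+|\beta_j|\le K\int_{t_j}^{t_{j+1}}(1+\rho)\,dt.\tag{2.6}$$

By the Arzelà–Ascoli and Dunford–Pettis theorems, a subsequence of trajectories converges uniformly while the derivatives and multipliers converge weakly. The relations in (2.4) pass to such limits. This proves existence and the pointwise bound. Inequality (2.2) and Gronwall's lemma give the stability estimate and uniqueness. The same compactness argument, combined with uniqueness, proves (ii). $\triangle$

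For $v\in L^1$, we denote by $S(v)$ the trajectory for the field $F(t,y)=v(t)$.

## 3 Cascades and Estimates of Variation

**Definition 3.1 (cascades).** *Let $z\in C(t)$, and let $B$ be the matrix with rows $\nabla g_i(t,z)$, $i\in I(t,z)$. A pair $(p,p')$ is a* STEP *if $p'-p\in\partial^2\delta_{C(t)}(z,0)(p)$, that is, if*

$$p'=p+B^*\gamma\quad\text{with}\quad\big((Bp)_i,\gamma_i\big)\in\mathcal M\ \text{ for all }i\in I(t,z).$$

*A* CASCADE *is a finite sequence in which every two consecutive terms form a step. We denote by $\mathcal R(t,z)$ the closure of the set of pairs formed by the first and last terms of a cascade.*

Every step satisfies $\langle p,p'-p\rangle\ge0$, so the norm does not decrease along a cascade.

**Lemma 3.2 (correction of inexact cascades).** *Suppose that $(p^j,p^{j+1}-e^j)$ is a step for $j=0,\dots,J-1$. Then some cascade ends at $p^J$ and starts within distance $\sum_j|e^j|$ of $p^0$.*

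**Proof.** Let $P$ be the projection onto the cone $\{x\mid Bx\le0\}$. By Lemma 2.1 for this cone, $(p,p')$ is a step exactly when $-p\in\partial\langle-p',P\rangle(0)$. Since $P$ is nonexpansive, the sum rule gives

$$\partial\langle-p',P\rangle(0)\subset\partial\langle-p'',P\rangle(0)+|p'-p''|\mathbb B.$$

Apply this inclusion repeatedly, going backward from $p^J$. $\triangle$

The next lemma rests on the known fact that orbits of finitely many orthogonal projections in $\mathbb R^m$ have bounded length [12, 20]. We include a proof by a block argument in the spirit of [1]. The construction of a norm from orbit lengths follows [20].

**Lemma 3.3 (a norm that controls multipliers).** *For every symmetric positive definite matrix $G$ there is a norm $W$ such that*

$$W(\sigma)+|\gamma|\le W(\sigma+G\gamma)\quad\text{whenever }\sigma_i\gamma_i\ge0\text{ for all }i.\tag{3.1}$$

**Proof.** For the Hilbert norm $\|\sigma\|^2=\langle G^{-1}\sigma,\sigma\rangle$, the mapping $\Pi_i\sigma:=\sigma-(\sigma_i/G_{ii})Ge_i$ is the orthogonal projection onto $\{\sigma_i=0\}$. An *orbit* is a finite sequence $\sigma^j=\Pi_{i_j}\sigma^{j-1}$, $j=1,\dots,J$. We show by induction on $l$ that orbits using at most $l$ distinct indices satisfy

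$$\sum_j\|\sigma^j-\sigma^{j-1}\|\le K_l\|\sigma^0\|,\qquad\|\sigma^J-\sigma^0\|^2\le K_l\big(\|\sigma^0\|^2-\|\sigma^J\|^2\big).$$

The case $l=0$ is trivial. Let an orbit use exactly $l$ indices. Its component in the intersection of the corresponding hyperplanes is constant, so we may assume that this component is zero. Cut the orbit into consecutive shortest blocks using all $l$ indices, followed by a remainder using fewer.

Consider a block from $\sigma$ to $\sigma'$, and put $D:=\|\sigma\|^2-\|\sigma'\|^2$. Without its last projection, the block uses $l-1$ indices. Its length is therefore at most $(K_{l-1}+1)\|\sigma\|$, and all its points lie within $(\sqrt{K_{l-1}}+1)\sqrt D$ of $\sigma$. Since it meets all $l$ hyperplanes, $\|\sigma\|^2\le cD$ with $c$ independent of the block.

Thus each block contracts the norm by a fixed factor, and summing a geometric series gives the first inequality. The second follows from $\|\sigma^J-\sigma^0\|^2\le4\|\sigma^0\|^2$ and the estimate for the first block.

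Now let $W(\sigma)$ be the supremum of $\sum_j|\sigma^{j-1}_{i_j}|/G_{i_ji_j}$ over all orbits starting at $\sigma$. This is a finite supremum of seminorms, and

$$W(\Pi_i\sigma)+|\sigma_i|/G_{ii}\le W(\sigma).$$

So $W$ is a norm, and every $\xi\in\partial W(\sigma)$ satisfies $\sigma_i\langle\xi,Ge_i\rangle\ge|\sigma_i|$. If no $\sigma_i$ vanishes and $\sigma_i\gamma_i\ge0$ for all $i$, then

$$W(\sigma+G\gamma)-W(\sigma)\ge\langle\xi,G\gamma\rangle\ge\sum_i|\gamma_i|.$$

The general case follows by continuity. $\triangle$

A *chart* centered at $(\tau,z)$, where $z\in C(\tau)$, is a bounded open neighborhood of this point with the following properties. Here $I:=I(\tau,z)$, $G:=\nabla g_I\nabla g_I^*(\tau,z)$, and $L$ is a Lipschitz constant of the norm $W$ associated with $G$.

- We have $g_i<0$ for $i\notin I$.
- We have $\|\nabla g_I\nabla g_I^*-G\|\le1/(2L)$.
- For a suitable matrix $E$, the functions $t$ and $\xi=(g_I(t,y),E(y-z))$ form a $C^2$ coordinate system.

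Charts exist by (H1). For any trajectory, $[0,T]$ splits into finitely many closed intervals over each of which its graph lies in one chart. The same charts serve all uniformly close trajectories.

The following estimate is due to Desch and Turi [10] in the polyhedral case.

**Lemma 3.4 (Lipschitz continuity of multipliers).** *Every $\bar v\in L^1$ has an $L^1$ neighborhood on which the multipliers of $S(v)$ and $S(v')$ satisfy $\|\eta'-\eta\|_1\le K\|v'-v\|_1$.*

**Proof.** Let $y=S(v)$ and $y'=S(v')$. On one chart interval of $S(\bar v)$, put $\sigma:=g_I(t,y')-g_I(t,y)$ and $\gamma:=\eta'_I-\eta_I$. Complementarity gives $\sigma_i\gamma_i\ge0$. Moreover, $\dot\sigma=-G\gamma+e$ with

$$|e|\le\frac{|\gamma|}{2L}+K|v'-v|+K(1+|v|)\,|y'-y|.$$

For almost every $t$ we have $\sigma(t-h)=\sigma(t)+hG\gamma(t)-he(t)+o(h)$. Hence (3.1) yields

$$\frac{d}{dt}W(\sigma)\le-|\gamma|+L|e|.$$

Integrate, absorb the term $|\gamma|/2$, and apply Lemma 2.2(i). Summing over the chart intervals completes the proof. $\triangle$

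## 4 The Maximum Principle from Linear Suboptimality

Problem (1.1) is an abstract MPEC in the sense of [16, Section 4]. Its parameter is $(u,v)\in L^1\times L^1$, its decision variable is $y\in\mathcal C$, and its equilibrium constraint is $y=S(v)$. The cost equals $\phi(y(T))$ if $u\in\mathcal U$ and $v=f(\cdot,y,u)$, and equals $\infty$ otherwise.

Fix a feasible process $(\bar u,\bar y)$ with $\bar\mu:=\phi(\bar y(T))<\infty$. Put $\bar v:=f(\cdot,\bar y,\bar u)$, and let $\bar\eta$ be its multiplier. Definition 4.1 of [16] then takes the following form.

**Definition 4.1 (linear suboptimality).** *The process $(\bar u,\bar y)$ is* LINEARLY SUBOPTIMAL *if the sets*

$$\begin{aligned}\Omega_1&:=\{(u,v,y,\mu)\mid u\in\mathcal U,\ v=f(\cdot,y,u),\ \mu\ge\phi(y(T))\},\\ \Omega_2&:=\{(u,v,y,\mu)\mid y=S(v),\ \mu=\bar\mu\}\end{aligned}$$

*are linearly subextremal around $(\bar u,\bar v,\bar y,\bar\mu)$ in $L^1\times L^1\times\mathcal C\times\mathbb R$ with the sum norm.*

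Along the process, write

$$A(t):=\nabla f(t,\bar y(t),\bar u(t)),\qquad B(t):=\nabla g(t,\bar y(t)),\qquad H(t):=\sum_i\bar\eta_i(t)\nabla^2g_i(t,\bar y(t)).$$

**Definition 4.2 (adjoint arcs).** *An* ADJOINT ARC *is a left-continuous function $p\colon[0,T]\to\mathbb R^n$ of bounded variation, together with a terminal vector $p(T+)$, such that*

$$p(t)=p(T+)-\int_t^T(H-A^*)p\,ds-\int_{[t,T]}B^*\,d\gamma\tag{4.1}$$

*for a finite $\mathbb R^m$-valued Borel measure $\gamma$. With $\sigma(t):=B(t)p(t)$, we require the following.*

(a) *Complementarity: $\gamma_i$ is concentrated on $\{t\mid g_i(t,\bar y(t))=0\}$, and $\bar\eta_i\sigma_i=0$ almost everywhere.*

(b) *Sign rule: the nonatomic part $\gamma_i^c$ of $\gamma_i$ is the zero measure on $\{\sigma_i<0\}$ and a nonnegative measure on $\{\sigma_i>0\}$.*

(c) *Jump rule: $(p(t),p(t+))\in\mathcal R(t,\bar y(t))$ for every $t\in[0,T]$.*

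**Theorem 4.3 (characterization of linear suboptimality).** *Under* (H1)–(H3), *the process $(\bar u,\bar y)$ is linearly suboptimal if and only if there are $\lambda\ge0$ and an adjoint arc $p$ such that*

$$\langle p(t),f(t,\bar y(t),\bar u(t))\rangle=\max_{u\in U}\langle p(t),f(t,\bar y(t),u)\rangle\quad\text{for almost every }t,\tag{4.2}$$

$$0\ne-\big(p(T+),\lambda\big)\in N\big((\bar y(T),\bar\mu);\operatorname{epi}\phi\big).\tag{4.3}$$

For locally Lipschitzian $\phi$ we may normalize $\lambda=1$, and (4.3) becomes $-p(T+)\in\partial\phi(\bar y(T))$.

We shall use the perturbed dynamics

$$\dot y\in f(t,y+b(t),u)+c(t)-N(y;C(t)),\qquad y(0)=y_0,\tag{4.4}$$

where $(b,c)\in\mathcal C\times L^1$. Their solution is denoted by $y^u$.

**Proof of necessity.** We combine discrete approximations, as in [5–8], with finite families of relaxed variations, as in [21].

*Step 1: an exact minimizer.* For small $\varepsilon$, take $\omega_1=(u_1,v_1,y_1,\mu_1)$, $\omega_2=(u_2,v_2,y_2,\bar\mu)$, $r$, and $a=(a_u,a_v,a_y,a_\mu)$ from (2.1). Put

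$$b:=y_1-y_2+a_y,\qquad c:=v_2-v_1-a_v,\qquad\mu:=\mu_1+a_\mu.$$

For $u\in\mathcal U$, let

$$\omega_1':=\big(u,f(\cdot,y^u+b,u),y^u+b,\mu\big),\qquad\omega_2':=\omega_2+(\omega_1'-\omega_1)-a.$$

Then $\omega_2'\in\Omega_2$. Lemma 2.2(i) gives $\|\omega_1'-\omega_1\|\le K_0(\|u-u_1\|_1+\|a\|)$, with $K_0$ independent of $\varepsilon$.

If $\|u-u_1\|_1\le r/(2K_0)$, both differences $\omega_i'-\omega_i$ lie in $r\mathbb B$. So (2.1) forces $\omega_1'\notin\Omega_1$, which means that

$$\Theta(u):=\operatorname{dist}\big((y^u(T)+b(T),\mu);\operatorname{epi}\phi\big)>0.$$

On the other hand, $\Theta(u_1)\le K_0\varepsilon r$. Ekeland's principle provides a control $\hat u$ within $r/(2K_0)$ of $u_1$ that minimizes $\Theta+2K_0^2\varepsilon\|\cdot-\hat u\|_1$ over $\mathcal U$. It satisfies $0<\Theta(\hat u)\le K_0\varepsilon r$.

*Step 2: discrete multipliers.* Take $\varepsilon=1/k$, and let $u^1,u^2,\dots$ be dense in $\mathcal U$. For $\theta$ in the simplex $\Delta:=\{\theta\in\mathbb R^k_+\mid\sum_l\theta_l\le1\}$, define

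$$F_\theta(t,y):=c+f(t,y+b,\hat u)+\sum_{l\le k}\theta_l\big[f(t,y+b,u^l)-f(t,y+b,\hat u)\big].$$

Define $\Phi(\theta)$ and $\Phi_J(\theta)$ like $\Theta$, using the exact and the discrete trajectory for $F_\theta$, respectively. Rapid switching among $\hat u,u^1,\dots,u^k$ and Lemma 2.2(ii) give

$$\Phi(\theta)\ge\Phi(0)-K_1\varepsilon\sum_l\theta_l,$$

with $K_1>0$ independent of $k$. The same lemma shows that $\Phi_J\to\Phi$ uniformly on $\Delta$. Hence minimizers of $\Phi_J(\theta)+2K_1\varepsilon\sum_l\theta_l$ over $\Delta$ tend to zero. Choose $J\ge k$ so large that such a minimizer satisfies $\sum_l\theta_l\le\varepsilon$ and $0<\Phi_J(\theta)\le K_0\varepsilon$.

Apply the Fermat rule, the chain rule for Lipschitzian mappings, and Lemma 2.1 to this finite-dimensional problem. At a point outside a closed set, each limiting subgradient of the distance function is a unit normal at a nearest point [19, Example 8.53]. We thus obtain a unit normal $(\zeta_k,-\lambda_k)$ to $\operatorname{epi}\phi$ and vectors $q_j,\gamma_j$ with $q_J=-\zeta_k$ and

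$$q_{j+1}+A_{j+1}^*q_{j+1}=q_j+H_jq_j+B_j^*\gamma_j,\qquad j=0,\dots,J-1.\tag{4.5}$$

Here $A_J:=0$, $B_J:=B_{J-1}$, and

$$A_j:=\int_{t_j}^{t_{j+1}}\nabla F_\theta(t,y_j)\,dt,\quad B_j:=\nabla g(t_{j+1},y_{j+1}),\quad H_j:=\nabla^2\langle\beta_j,g\rangle(t_{j+1},y_{j+1}).$$

The vectors $\sigma_j:=B_jq_j$, $\gamma_j$, and $\beta_j$ satisfy the componentwise conditions in (2.3). The Fermat rule gives, for $l\le k$,

$$\sum_j\int_{t_j}^{t_{j+1}}\big\langle q_j,f(t,y_j+b,u^l)-f(t,y_j+b,\hat u)\big\rangle\,dt\le2K_1/k.\tag{4.6}$$

As $k\to\infty$, we have $(b,c)\to0$ and $\hat u\to\bar u$. By Lemma 2.2(ii), the discrete trajectories converge uniformly to $\bar y$, and the discrete multipliers $\eta^k$ converge weakly to $\bar\eta$. The base points of the normals $(\zeta_k,-\lambda_k)$ tend to $(\bar y(T),\bar\mu)$.

*Step 3: bounded variation.* Put $\rho_j:=\int_{t_j}^{t_{j+1}}(1+|c|)\,dt$ and $\rho_J:=0$. By (2.6),

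$$\|A_j\|+\|H_j\|+|y_{j+1}-y_j|\le K\rho_j,$$

and $\max_j\rho_j\to0$. Multiplying (4.5) by $q_j$ and using $\langle\sigma_j,\gamma_j\rangle\ge0$, we get

$$(1-K\rho_j)|q_j|\le(1+K\rho_{j+1})|q_{j+1}|.$$

So the vectors $q_j$ are uniformly bounded. On each chart interval of $\bar y$, the components in $I$ satisfy

$$\sigma_{j+1}=\sigma_j+G\gamma_j+e_j,\qquad|e_j|\le\frac{|\gamma_j|}{2L}+K(\rho_j+\rho_{j+1}).$$

Lemma 3.3 yields

$$\tfrac12|\gamma_j|\le W(\sigma_{j+1})-W(\sigma_j)+K(\rho_j+\rho_{j+1}).$$

Summing, we find that $\sum_j|\gamma_j|$ and $\sum_j|q_{j+1}-q_j|$ are bounded independently of $k$.

*Step 4: passage to the limit.* Let $q^k:=q_j$ on $(t_j,t_{j+1}]$, extended by $q_0$ for $t\le0$ and by $q_J$ for $t>T$. Let $\gamma^k$ be the measure with masses $\gamma_j$ at the points $t_{j+1}$. Along a subsequence, $q^k$ converges pointwise, $(\zeta_k,\lambda_k)$ converges, and $\gamma^k\to\gamma$ and $|\gamma^k|\to\Gamma$ in the weak$^*$ sense.

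A weakly convergent sequence in $L^1$ may be multiplied by a bounded, almost everywhere convergent sequence. Summing (4.5) therefore shows that the limit of $q^k$ agrees, outside the atoms of $\Gamma$, with a solution $p$ of (4.1), where $p(T+)=-\lim\zeta_k$. The same argument applied to $\int\eta_i^k|\sigma_i^k|\,dt=0$ gives $\bar\eta_i\sigma_i=0$. The support condition in (a) follows from uniform convergence of the trajectories.

Closedness of the limiting normal cone gives (4.3). From (4.6) and density we obtain $\int\langle p,f(t,\bar y,u)-\bar v\rangle\,dt\le0$ for every $u\in\mathcal U$, which implies (4.2).

Suppose that $t$ is not an atom of $\Gamma$ and that $\sigma_i(t)\ne0$. The upper limit of the oscillation of $q^k$ on $[t-\delta,t+\delta]$ is at most $K\big(\delta+\Gamma([t-\delta,t+\delta])\big)$. Hence, on a neighborhood of $t$ and for large $k$, the discrete $\sigma_i$ have the strict sign of $\sigma_i(t)$. On that neighborhood $\gamma_i$ vanishes if the sign is negative and is nonnegative if it is positive. Since $\Gamma$ has only countably many atoms, (b) follows.

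*Step 5: the jump rule.* Fix $t$. Restrict all constraint data to the indices in $I(t,\bar y(t))$, and let $B^\dagger$ be a right inverse of $B:=B(t)$. Choose a small $\delta>0$ such that $t\pm\delta$ are not atoms of $\Gamma$, and consider the indices $j$ with $t_{j+1}\in[t-\delta,t+\delta)$. For large $k$, the omitted components of these $\gamma_j$ vanish. Put

$$\tilde q_j:=q_j+B^\dagger(B_j-B)q_j.$$

Then $B\tilde q_j=\sigma_j$, so $(\tilde q_j,\tilde q_j+B^*\gamma_j)$ is a step at $(t,\bar y(t))$. By (4.5) and Step 3,

$$\sum_j|\tilde q_{j+1}-\tilde q_j-B^*\gamma_j|\le K\Big(\sum_j(\rho_j+\rho_{j+1})+\max_j\|B_j-B\|\Big).$$

Let first $k\to\infty$ and then $\delta\to0$. The right-hand side tends to zero, and the two ends of the sequence $\tilde q_j$ tend to $p(t)$ and $p(t+)$. Lemma 3.2 gives (c). $\triangle$

## 5 Linear Suboptimality from the Maximum Principle

For the converse we construct a nearby trajectory that performs, one after another, the contacts described by the adjoint arc. Each contact is enforced by a force that is very large and very brief. Such a force is small in $L^1$, yet no bounded change of the control can counteract it.

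**Proposition 5.1 (realization of adjoint arcs).** *Let $p$ be an adjoint arc, and let $\varepsilon,R>0$. There are $\hat v\in L^1$, $\hat p\in L^\infty$, and $r_0>0$ such that*

$$\|\hat v-\bar v\|_1+\|\hat p-p\|_1\le\varepsilon,\qquad\|\hat p\|_\infty\le K,$$

*with $K$ independent of $\varepsilon$, and such that the following holds. If $\|v-\hat v\|_\infty\le R$ and $\|v-\hat v\|_1\le r_0$, then $z:=S(v)-S(\hat v)$ satisfies*

$$\langle p(T+),z(T)\rangle\le\int_0^T\langle\hat p,\,v-\hat v-Az\rangle\,dt+\varepsilon\|v-\hat v\|_1.\tag{5.1}$$

**Proof.** It suffices to prove the assertion for small $\varepsilon$ with $K\varepsilon$ in place of $\varepsilon$. We discard any atom of $\gamma$ at zero, since it does not affect $p$ on $(0,T]$.

*Step 1: a finite list of contacts.* We replace $\gamma$ by a finite list of pairs $(s_l,\gamma^l)$ with $0<s_1\le s_2\le\dots\le T$.

Keep finitely many atoms of $\gamma$, so that the others have total variation at most $\varepsilon$. For each retained atom $t$, use (c) to choose a cascade whose ends approximate $p(t)$ and $p(t+)$. Make the sum of all these errors at most $\varepsilon$. List the multipliers of each cascade in order at the time $t$, with zeros in the inactive components.

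Next take a fine partition of $[0,T]$. For each of its intervals $Q$ and each $i$ with $\gamma_i^c(Q)\ne0$, list a pair $(s,\gamma_i^c(Q)e_i)$, where $s\in Q$ satisfies

$$g_i(s,\bar y(s))=0,\qquad\sigma_i(s)\ge0,\qquad\sigma_i(s)=0\ \text{ if }\gamma_i^c(Q)<0.$$

By (a) and (b), the set of such $s$ has positive $|\gamma_i^c|$-measure. We may therefore choose these times positive, distinct from each other, and distinct from the atoms.

Put $\pi(t):=p(T+)-\int_t^T(H-A^*)p\,ds$, and define

$$\tilde p(t):=\pi(t)-\sum_{s_l\ge t}B(s_l)^*\gamma^l,\qquad p^l:=\pi(s_l)-\sum_{l'\ge l}B(s_{l'})^*\gamma^{l'}.$$

Since $B$ is continuous and $\gamma^c$ is nonatomic, a sufficiently fine partition gives $|\tilde p-p|\le K\varepsilon$ on $(0,T]$. Each $p^l$ then lies within $K\varepsilon$ of either $p(s_l)$ or the corresponding term of a cascade. Norms do not decrease along cascades, so $|p^l|\le K$. Moreover,

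$$\begin{aligned}\gamma_i^l\ne0&\ \Longrightarrow\ g_i(s_l,\bar y(s_l))=0\ \text{ and }\ (B(s_l)p^l)_i\ge-K\varepsilon,\\ \gamma_i^l<0&\ \Longrightarrow\ |(B(s_l)p^l)_i|\le K\varepsilon.\end{aligned}\tag{5.2}$$

*Step 2: the nearby trajectory.* Choose nodes $0=\tau_0<\tau_1<\dots<\tau_M=T$ that include all the $s_l$. We require that the graph of $\bar y$ over each $[\tau_{j-1},\tau_j]$ lie in one chart, and that $\sigma$ oscillate by at most $\varepsilon$ on each open interval $(\tau_{j-1},\tau_j)$. This is possible because $\sigma$ has one-sided limits everywhere.

We shall choose a small $\alpha>0$, then a small $\kappa\ll\alpha$, and finally $r_0$. Call $[0,\kappa]$ and the intervals $[\tau_j-\kappa,\tau_j]$, $j\ge1$, the *windows*. Call the intervals between them the *pieces*.

On the piece contained in $[\tau_{j-1},\tau_j]$, obtain $\hat y$ from $\bar y$ by lowering by $\alpha$ each chart coordinate $g_i$ for which $\sigma_i<0$ throughout $(\tau_{j-1},\tau_j)$. Set $\hat\eta:=\bar\eta$ there. By (a), $\bar\eta_i=0$ for the lowered coordinates, so complementarity is preserved. Every other constraint coordinate of the chart satisfies $\sigma_i\ge-\varepsilon$ on $(\tau_{j-1},\tau_j)$.

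In the window at $\tau_j$, use a chart centered at $(\tau_j,\bar y(\tau_j))$, with index set $I$. Start at the end of the preceding piece, or at $y_0$ if $j=0$. For each $l$ with $s_l=\tau_j$, in order, perform three phases.

- **Release.** Lower all coordinates in $I$ by $\alpha$ at constant speed, with $\hat\eta=0$.
- **Approach.** Move along a coordinate segment, with $\hat\eta=0$, to the point $\xi^l$. This point has coordinate $-\alpha$ for those $i\in I$ with $\gamma_i^l=0$, and all its other coordinates are zero.
- **Clamp.** Stay at $\xi^l$, with $\hat\eta_i=\alpha/\kappa'$ if $\gamma_i^l<0$ and $\hat\eta_i=0$ otherwise.

End the window with a release and, if $\tau_j<T$, an approach to the first point of the next piece. All phases of a window have the same duration $\kappa'\le\kappa$.

Let $\hat s_l$ be the final time of the $l$th clamp, and set

$$\hat v:=\dot{\hat y}+\nabla g(\cdot,\hat y)^*\hat\eta,\qquad\hat p(t):=\pi(t)-\sum_{\hat s_l\ge t}B(s_l)^*\gamma^l.$$

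Then $\hat y=S(\hat v)$. As $\alpha,\kappa\to0$, we have $\hat y\to\bar y$ in $W^{1,1}$ and $(\hat v,\hat\eta)\to(\bar v,\bar\eta)$ in $L^1$.

On the pieces, $\hat p=\tilde p$. For small $\kappa$, the function $\hat p$ is within $\varepsilon$ of $p^l$ during the three phases belonging to $l$. During the closing phases of the window at $\tau_j$, it is within $K\varepsilon$ of $p(\tau_j+)$. This gives the asserted bounds on $\hat v$ and $\hat p$.

*Step 3: signs along perturbed trajectories.* Let $v$ be as in the statement, and let $y=S(v)$ have multiplier $\eta$. Decreasing $r_0$ makes $\|y-\hat y\|_\infty$ as small as we wish. Put $\hat\sigma:=\nabla g(\cdot,y)\hat p$. We claim that, for all $i$ and $l$,

$$-\hat\sigma_i(\eta_i-\hat\eta_i)\le K\varepsilon|\eta_i-\hat\eta_i|\quad\text{almost everywhere},\tag{5.3}$$

$$\gamma_i^l\big[g_i(\hat s_l,y(\hat s_l))-g_i(\hat s_l,\hat y(\hat s_l))\big]\le0.\tag{5.4}$$

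Below, $O(1)$ denotes quantities bounded independently of $\alpha$ and $\kappa$, provided that $\|y-\hat y\|_\infty\le\kappa'/\alpha$. We use the fact that $\frac d{dt}g_i(t,y)=0$ almost everywhere on $\{g_i(t,y)=0\}$.

During a release, for $i\in I$ and large $\alpha/\kappa$,

$$\partial_tg_i(t,y)+\langle\nabla g_i(t,y),v\rangle=-\alpha/\kappa'+O(1)<0.$$

The identity

$$0=\sum_i\eta_i\frac d{dt}g_i(t,y)=\sum_i\eta_i\big(\partial_tg_i+\langle\nabla g_i,v\rangle\big)-|\nabla g^*\eta|^2$$

then forces $\eta=0$. So (5.3) holds during releases.

On any other phase or piece, (5.2) and Step 2 leave two possibilities for each $i$.

- The constraint is inactive for $\hat y$ on the whole closed interval. Then $\eta_i=\hat\eta_i=0$ for small $r_0$.
- We have $\hat\sigma_i\ge-K\varepsilon$ almost everywhere on the interval, and $|\hat\sigma_i|\le K\varepsilon$ almost everywhere on the part where $\hat\eta_i>0$.

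Since $\eta_i\ge0$, both give (5.3).

If $\gamma_i^l>0$, then (5.4) holds because $y$ is feasible and the $i$th constraint is active for $\hat y$ during the clamp. For the negative components, define during that clamp

$$V(t):=-\sum_{\gamma_i^l<0}g_i(t,y(t))\ge0,\qquad d(t):=\sum_{\gamma_i^l<0}\nabla g_i(t,y(t)).$$

Let $\Pi(t)$ be the orthogonal projection onto the orthogonal complement of the gradients active at $y(t)$. Then $\dot y=\Pi v+O(1)$ and $v=(\alpha/\kappa')d+O(1)$. Therefore

$$\dot V=-(\alpha/\kappa')\,|\Pi d|^2+O(1).$$

When $V>0$, one of the gradients in the sum $d$ belongs to an inactive constraint. Linear independence in the chart then bounds $|\Pi d|$ away from zero. For large $\alpha/\kappa$ we conclude that $\dot V\le-1$ almost everywhere on $\{V>0\}$. For small $r_0$, the value of $V$ at the start of the clamp is less than $\kappa'$. Hence $V(\hat s_l)=0$, which proves (5.4).

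*Step 4: integration by parts.* Since $z(0)=0$ and $\hat p(T)=p(T+)$,

$$\langle p(T+),z(T)\rangle=\int\langle\hat p,\dot z\rangle\,dt+\int\langle(H-A^*)p,z\rangle\,dt+\sum_l\langle\gamma^l,B(s_l)z(\hat s_l)\rangle.$$

In the first integral substitute

$$\dot z=v-\hat v-\nabla g(t,y)^*(\eta-\hat\eta)-\big[\nabla g(t,y)-\nabla g(t,\hat y)\big]^*\hat\eta.$$

By (5.3) and Lemma 3.4, the term containing $\eta-\hat\eta$ contributes at most $K\varepsilon\|v-\hat v\|_1$. For small $\alpha$ and $\kappa$ we have $\|\hat\eta_i\hat p-\bar\eta_ip\|_1\le K\varepsilon$. By continuity of $\nabla^2g$, the last term of $\dot z$ therefore cancels $\int\langle Hp,z\rangle\,dt$ up to $K\varepsilon\|z\|_\infty$. Replacing $p$ by $\hat p$ in the term containing $A$ costs at most $K\varepsilon\|z\|_\infty$.

Finally, the list of contacts was fixed before $\alpha$, $\kappa$, and $r_0$. So (5.4) and the mean value theorem bound the last sum by $\varepsilon\|z\|_\infty$ when these parameters are small. Since $\|z\|_\infty\le K\|v-\hat v\|_1$, inequality (5.1) follows. $\triangle$

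**Proof of sufficiency in Theorem 4.3.** Put $\zeta:=-p(T+)$, and scale the multipliers so that $\nu:=(\zeta,-\lambda)$ is a unit vector. For small $\varepsilon$, apply Proposition 5.1 with $R>2\sup|f|$, and let $\hat y:=S(\hat v)$.

By (4.3), there are a point $(z_1,\mu_1)\in\operatorname{epi}\phi$ within $\varepsilon$ of $(\bar y(T),\bar\mu)$ and a Fréchet normal $\nu'$ at that point with $|\nu'-\nu|\le\varepsilon$. Put $y_1:=\bar y+z_1-\bar y(T)$. Select measurably

$$u_1(t)\in\operatorname*{argmax}_{u\in U}\big\{\langle\hat p(t),f(t,y_1(t),u)\rangle-\sqrt\varepsilon\,|u-\bar u(t)|\big\}.$$

Condition (4.2) gives $\sqrt\varepsilon\,|u_1-\bar u|\le K(|\hat p-p|+\varepsilon)$, and hence $\|u_1-\bar u\|_1\le K\sqrt\varepsilon$. The choice of $u_1$ also gives

$$\langle\hat p,f(t,y_1,u)-f(t,y_1,u_1)\rangle\le\sqrt\varepsilon\,|u-u_1|\quad\text{for all }u\in U.\tag{5.5}$$

Put $v_1:=f(\cdot,y_1,u_1)$. The points

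$$\omega_1:=(u_1,v_1,y_1,\mu_1)\in\Omega_1,\qquad\omega_2:=(u_1,\hat v,\hat y,\bar\mu)\in\Omega_2$$

tend to $(\bar u,\bar v,\bar y,\bar\mu)$ as $\varepsilon\to0$.

Let $r<\min\{\varepsilon,r_0\}$, $u\in\mathcal U$, and $y'\in\mathcal C$. Define $v:=\hat v+f(\cdot,y',u)-v_1$ and $z:=S(v)-\hat y$. We claim that

$$\left.\begin{aligned}\|u-u_1\|_1+\|v-\hat v\|_1+\|y'-y_1\|_\infty&\le r\\ \|y'-y_1-z\|_1&\le\varepsilon r\end{aligned}\right\}\ \Longrightarrow\ \langle\zeta,z(T)\rangle\ge-\delta(\varepsilon)r,\tag{5.6}$$

where $\delta(\varepsilon)\to0$ as $\varepsilon\to0$. To see this, write

$$v-\hat v-Az=\big[f(\cdot,y_1,u)-v_1\big]+\big[f(\cdot,y',u)-f(\cdot,y_1,u)-A(y'-y_1)\big]+A(y'-y_1-z).$$

The first term is controlled by (5.5). The $L^1$ norm of the second, divided by $r$, tends to zero with $\varepsilon$. Indeed, $\nabla f$ is bounded and continuous, $y'$ and $y_1$ are within $2\varepsilon$ of $\bar y$, and $\|u-\bar u\|_1\le K\sqrt\varepsilon$. The third term has $L^1$ norm at most $K\varepsilon r$. Thus (5.6) follows from (5.1).

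Choose a continuous $\chi\colon[0,T]\to[0,1]$ with $\chi(T)=1$ and $\|\chi\|_1\le\varepsilon$. Put

$$\varrho:=\delta(\varepsilon)+3\varepsilon,\qquad a:=\varrho r\,(0,0,\chi\zeta,-\lambda).$$

Then $\|a\|\le2\varrho r$, and $\varrho\le1$ for small $\varepsilon$.

Suppose that $a=(\omega_1'-\omega_1)-(\omega_2'-\omega_2)$ with $\omega_i'\in\Omega_i$ and $\|\omega_i'-\omega_i\|\le r$. Write $\omega_1'=(u,f(\cdot,y',u),y',\mu')$. Then

$$y'-y_1=z+\varrho r\chi\zeta,\qquad\mu'-\mu_1=-\varrho r\lambda.$$

So (5.6) applies and yields

$$\big\langle\nu,(y'(T)-z_1,\mu'-\mu_1)\big\rangle=\langle\zeta,z(T)\rangle+\varrho r\ge3\varepsilon r.$$

But $(y'(T),\mu')\in\operatorname{epi}\phi$, and $\nu$ is within $\varepsilon$ of a Fréchet normal at $(z_1,\mu_1)$. For small $r$, the left-hand side is therefore at most $2\varepsilon r$. This contradiction establishes (2.1) with a tolerance that tends to zero with $\varepsilon$. $\triangle$

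## 6 Consequences and Examples

**Corollary 6.1 (necessary optimality conditions).** *Under* (H1)–(H3), *let $\bar u$ be a local minimizer of (1.1), with finite cost, in the $L^1$ norm of the control. Then (4.2) and (4.3) hold for some $\lambda\ge0$ and some adjoint arc.*

**Proof.** In (2.1), take $\omega_1=\omega_2=(\bar u,\bar v,\bar y,\bar\mu)$ and $a=(0,0,0,-\varepsilon r)$ with small $r$. Then apply Theorem 4.3. $\triangle$

The next corollary restates the characterization in terms of exact minimizers. It shows that any condition valid at all limits of the stated kind is a consequence of our maximum principle.

**Corollary 6.2 (extremals as limits of minimizers).** *Assume in addition that $\phi$ is locally Lipschitzian. The conditions of Theorem 4.3 hold if and only if there are $(b_k,c_k)\to0$ in $\mathcal C\times L^1$, positive numbers $\varepsilon_k\to0$, and controls $u_k\to\bar u$ in $L^1$ such that $u_k$ is an $L^1$-local minimizer over $\mathcal U$ of*

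$$\phi\big(y^u(T)+b_k(T)\big)+\varepsilon_k\|u-u_k\|_1,$$

*where $y^u$ solves (4.4) with $(b,c)=(b_k,c_k)$.*

**Proof.** Given such sequences, put $y_k:=y^{u_k}+b_k$ and $v_k:=f(\cdot,y_k,u_k)$. Take

$$\omega_1=\big(u_k,v_k,y_k,\phi(y_k(T))\big),\qquad\omega_2=(u_k,v_k+c_k,y^{u_k},\bar\mu),\qquad a=(0,0,0,-2\varepsilon_kr).$$

For small $r$, local minimality gives the exclusion in (2.1). Hence the process is linearly suboptimal.

Conversely, use the construction in the proof of sufficiency, with $b:=y_1-\hat y$ and $c:=\hat v-v_1$. Then $y^{u_1}=\hat y$. For $u$ near $u_1$, apply (5.6) with $y'=y^u+b$ and $r=K\|u-u_1\|_1$. Since $\phi$ is Lipschitzian, $\lambda>0$. For small $\varepsilon$, the normal $\nu'=(\zeta',-\lambda')$ thus has $\lambda'\ge\lambda/2$, and $\zeta'/\lambda'$ is a Fréchet subgradient of $\phi$ at $z_1$. It follows that

$$\phi(y'(T))-\phi(z_1)\ge-K\big(\delta(\varepsilon)+\varepsilon\big)\|u-u_1\|_1$$

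for $u$ near $u_1$. Let $\varepsilon\to0$. $\triangle$

For smooth boundaries and for boxes, cascades reduce to single steps.

**Corollary 6.3 (orthogonal active gradients).** *Suppose that the active gradients along $\bar y$ are pairwise orthogonal, as is the case when $m=1$. Then (b) and (c) together are equivalent to the following rule: the whole measure $\gamma_i$ vanishes on $\{\sigma_i<0\}$ and is nonnegative on $\{\sigma_i>0\}$.*

**Proof.** A step acts separately on each $\sigma_i$ and preserves the component of $p$ orthogonal to the active gradients. It leaves a negative $\sigma_i$ unchanged, may increase a positive one, and may send zero anywhere. This relation is closed and transitive, so $\mathcal R$ consists of single steps. $\triangle$

At other corners this simplification fails, even for minimizers. In the two examples, subscripts on $y$ and $p$ denote coordinates.

**Example 6.4 (a global minimizer that needs two steps).** Let $T=1$ and $U=[0,1]$, and start at $(-2,-1,0)$. Take

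$$f=(2+u,\,1+u,\,u),\qquad g_1=y_2,\qquad g_2=y_1+y_2,\qquad\phi=-8y_2-y_3.$$

For any control, let $t_c\le1$ be the zero of $2(t-1)+y_3(t)$. Up to time $t_c$,

$$y_1=2(t-1)+y_3,\qquad y_2=\min\{0,\,t-1+y_3\}.$$

Afterward, $(y_1,y_2)=\frac12(t-t_c)(1,-1)$. Since $y_3(1)\le y_3(t_c)+(1-t_c)=3(1-t_c)$, the cost satisfies

$$4(1-t_c)-y_3(1)\ge y_3(1)/3.$$

Thus $\bar u=0$ is the unique global minimizer.

Both constraints are inactive along $\bar y$ before $t=1$, so $p$ is constant on $[0,1]$. With $\lambda=1$ we have $p(1+)=(0,8,1)$, and (4.2) says that $\sigma_2=p_1+p_2\le-1$.

A single step from $p$ to $p(1+)$ would need $\gamma_2=0$, hence $p_1=0$ and $\sigma_1=\sigma_2<0$. This forces $\gamma_1=0$ and $p=p(1+)$, a contradiction. The two-step cascade

$$(-4,0,1),\qquad(-4,4,1),\qquad(0,8,1)$$

provides the multipliers guaranteed by Corollary 6.1.

**Example 6.5 (no bound on the number of steps).** Let the $2\times2$ matrix $B$ have unit rows with inner product $-\rho$, where $0<\rho<1$. Define $\zeta$ by $B\zeta=(1,0)$. For a parameter $\xi\in\mathbb R^2$, consider

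$$\text{minimize }\langle\zeta,y(1)\rangle-\int_0^1\langle\xi,u\rangle\,dt,\qquad\dot y\in u-N(y;\{x\mid Bx\le0\}),\quad|u|\le1,\quad y(0)=0.$$

Treat the integral as a third state. At $\bar u=0$, the maximum condition forces $p=-\xi$ on $(0,1]$, while $p(1+)=-\zeta$. By Theorem 4.3, $\bar u=0$ is linearly suboptimal exactly when $(-\xi,-\zeta)\in\mathcal R(1,0)$.

In the coordinates $\sigma=Bp$, a step ending at $(-1,0)$ satisfies

$$\sigma_1+\gamma_1-\rho\gamma_2=-1,\qquad\sigma_2+\gamma_2=\rho\gamma_1,\qquad(\sigma_i,\gamma_i)\in\mathcal M.$$

The second equation places $\gamma_2$ between $0$ and $\rho\gamma_1$, and the first then excludes $\gamma_1>0$. If $\gamma_1=0$, then $\sigma=(-1,0)$. If $\gamma_1<0$, then $\sigma_1=0$ and $\sigma_2\gamma_2=0$, so $\sigma=0$ or $\sigma=(0,-\rho)$.

Iterating by symmetry and positive homogeneity, we find that $\bar u=0$ is linearly suboptimal if and only if

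$$B\xi\in\{0\}\cup\big\{(\rho^{2k},0),\ (0,\rho^{2k+1})\ \big|\ k=0,1,2,\dots\big\}.$$

This set is countably infinite and hence not semialgebraic. The jump rule therefore cannot be replaced by cascades of bounded length, or by any finite system of polynomial relations in finitely many multipliers.

Nor can $\mathcal M$ be relaxed to the C-stationarity inequality $\sigma_i\gamma_i\ge0$. That relaxation would accept $B\xi=(1/2,\rho/2)$, with $\gamma=(-1/2,0)$, for which $\bar u=0$ is not linearly suboptimal.

Our proofs use linear independence of the active gradients throughout. We do not obtain a characterization for degenerate corners or for moving sets that depend on the state or the control.

## References

[1] Amemiya, I., Ando, T.: Convergence of random products of contractions in Hilbert space. Acta Sci. Math. (Szeged) **26**, 239–244 (1965)

[2] Arroud, C.E., Colombo, G.: A maximum principle for the controlled sweeping process. Set-Valued Var. Anal. **26**, 607–629 (2018)

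[3] Brokate, M., Christof, C.: Strong stationarity conditions for optimal control problems governed by a rate-independent evolution variational inequality. arXiv:2205.01196

[4] Brokate, M., Krejčí, P.: Optimal control of ODE systems involving a rate independent variational inequality. Discrete Contin. Dyn. Syst. Ser. B **18**, 331–348 (2013)

[5] Cao, T.H., Mordukhovich, B.S.: Optimal control of a nonconvex perturbed sweeping process. arXiv:1711.02267

[6] Cao, T.H., Mordukhovich, B.S., Nguyen, T., Phung, T.: Optimal control of prox-regular sweeping processes with variable time. arXiv:2610.13327

[7] Colombo, G., Henrion, R., Hoang, N.D., Mordukhovich, B.S.: Optimal control of the sweeping process over polyhedral controlled sets. J. Differential Equations **260**, 3397–3447 (2016)

[8] Colombo, G., Mordukhovich, B.S., Nguyen, D.: Optimization of a perturbed sweeping process by constrained discontinuous controls. arXiv:1808.04041

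[9] de Pinho, M.d.R., Ferreira, M.M.A., Smirnov, G.: A maximum principle for optimal control problems involving sweeping processes with a nonsmooth set. J. Optim. Theory Appl. **199**, 273–297 (2023)

[10] Desch, W., Turi, J.: The stop operator related to a convex polyhedron. J. Differential Equations **157**, 329–347 (1999)

[11] Edmond, J.F., Thibault, L.: Relaxation of an optimal control problem involving a perturbed sweeping process. Math. Program. **104**, 347–373 (2005)

[12] Güntürk, C.S., Thao, N.T.: Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. Preprint (2019)

[13] Harder, F., Wachsmuth, G.: M-stationarity for a class of MPCCs in Lebesgue spaces. arXiv:2110.11693

[14] Kruger, A.Y.: Weak stationarity: eliminating the gap between necessary and sufficient conditions. Optimization **53**, 147–164 (2004)

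[15] Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation, I, II. Springer, Berlin, 2006

[16] Mordukhovich, B.S.: Characterizations of linear suboptimality for mathematical programs with equilibrium constraints. Department of Mathematics Research Report, 2006 Series, No. 7, Wayne State University, 2006

[17] Moreau, J.J.: Evolution problem associated with a moving convex set in a Hilbert space. J. Differential Equations **26**, 347–374 (1977)

[18] Nour, C., Zeidan, V.: Pontryagin-type maximum principle for a controlled sweeping process with nonsmooth and unbounded sweeping set. J. Convex Anal. **31** (2024)

[19] Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin, 1998

[20] Vladimirov, A., Elsner, L., Beyn, W.-J.: Stability and paracontractivity of discrete linear inclusions. Linear Algebra Appl. **312**, 125–134 (2000)

[21] Warga, J.: Optimal Control of Differential and Functional Equations. Academic Press, New York, 1972
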